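\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\diam}{\mathtt{diam}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\score}{\mathtt{score}}
\newcommand{\Link}{\mathtt{Link}}
\newcommand{\Exp}{\mathtt{ExpLink}_\alpha}
\newcommand{\ODM}{\mathrm{OPT}_{\mathtt{DM}}(k)}
\newcommand{\OAV}{\mathrm{OPT}_{\mathtt{AV}}(k)}
\newcommand{\RDM}{R_{\mathtt{DM}}}
\newcommand{\RAV}{R_{\mathtt{AV}}}

\title{Tight bounds on the cohesion of exponential linkage and other aligned methods for agglomerative clustering}
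\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasgupta and Laber showed that every method in a broad class of linkage methods builds a $k$-clustering whose cohesion cost is at most $k^{\log_2 3}$ times the optimal average diameter. Here, we show that this bound is best possible. We determine the worst-case ratio of the class exactly, for every $k$, against both the optimal average diameter and the optimal maximum diameter. Both ratios equal $k^{\log_2 3}$ when $k$ is a power of two.

The extremal method is one from the literature: exponential linkage, the softmax interpolation between average-link and complete-link. It has exactly these ratios for every positive value of its parameter, in Euclidean space and under any tie-breaking.

We also show that its approximation factor for the maximum diameter is $\Theta(k^{\log_2 6})$. This is the largest order possible in the class, and it is polynomially worse than the factors of both complete-link and single-link.
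\end{abstract}

\section{Introduction}

A clustering is cohesive when points that share a group are close to each other. A hierarchical clustering provides nested clusterings with every possible number of groups. The usual way to compute one is a linkage method, which starts from singletons and repeatedly merges the two clusters that are closest according to some function $f$.

One line of research asks how far the $k$-clustering built by such a method can be from an optimal one \citep{DL05,ABKS14,GR17,AGRSW24,LB24}. Most of this work treats one method at a time. \citet{DL24} found a single argument that covers every function $f$ lying between the minimum distance of two clusters and the diameter of their union. It bounds any cohesion criterion that \emph{aligns} with $f$ by $k^{\log_2 3}\approx k^{1.585}$ times the optimal average diameter. Complete-link, average-link and minimax linkage are special cases.

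The exponent comes from a pessimistic estimate, applied $\log_2 k$ times: two sets of diameter $D$ at distance $D$ may have a union of diameter $3D$. There are reasons to suspect that it is an artifact of the proof. Against the optimal maximum diameter, the exponent is at most $1.30$ for complete-link and is $1$ for minimax linkage, and the published lower bounds that we know of are linear in $k$.

Here, we show that the estimate can be tight at every level, and that this happens for the exponential linkage of \citet{YKMM19}.

\subsection{Our Results}

Let $(\X,\dist)$ be a metric space with $n>k$ points. A $k$-clustering is a partition of $\X$ into $k$ clusters. We write $\ODM$ for the least possible maximum cluster diameter of a $k$-clustering and $\OAV$ for the least possible average cluster diameter, so $\OAV\le\ODM$.

The exponential linkage method $\Exp$ uses the function
\[
f_\alpha(A,B):=\frac{\sum_{(a,b)\in A\times B}\dist(a,b)\,e^{\alpha\,\dist(a,b)}}{\sum_{(a,b)\in A\times B}e^{\alpha\,\dist(a,b)}} .
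\]
This is average-link for $\alpha=0$, and it tends to complete-link as $\alpha\to\infty$. The matching cohesion criterion $\cost_\alpha(C)$ is the same weighted mean, taken over the pairs of distinct points of $C$. It is $0$ for a singleton, and it never exceeds the diameter of $C$.

\medskip
\noindent{\bf Arbitrary $k$.}
Let $\RDM(k)$ be the number of odd entries in the first $k$ rows of Pascal's triangle. Equivalently, $\RDM(0)=0$, $\RDM(1)=1$ and
\begin{equation}\label{eq:rec}
\RDM(k)=2\RDM(\lfloor k/2\rfloor)+\RDM(\lceil k/2\rceil).
\end{equation}
Moreover, let
\[
\RAV(k):=\frac{3^{m+1}\,k}{2^{m+2}-k},\qquad\text{where } m=\lfloor\log_2 k\rfloor .
\]
Both functions are $\Theta(k^{\log_2 3})$, and both equal $k^{\log_2 3}$ when $k$ is a power of two.

Our main result, Theorem~\ref{thm:main}, states that for every $k$ and every $\alpha>0$ the supremum of the ratio between the largest $\cost_\alpha$ of a cluster of $\Exp$ and $\ODM$ is exactly $\RDM(k)$. Against $\OAV$ it is exactly $\RAV(k)$. No aligned method and criterion have larger ratios.

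Hence, neither the exponent nor the leading constant in the general theorem of \citet{DL24} can be improved, even against the larger benchmark $\ODM$. In particular, their $k^{1.30}$ bound for complete-link does not extend to the class. Nor does it help to assume that $f$ is smooth in the distances, that it lies between the average-link and complete-link distances, or that $f(A\cup B,C)$ is a convex combination of $f(A,C)$ and $f(B,C)$, since $f_\alpha$ has all these properties.

In Section~\ref{sec:diam} we prove that the worst-case ratio for the maximum \emph{diameter} of $\Exp$ is $\Theta(k^{\log_2 6})$, about $k^{2.585}$, against either benchmark. For comparison, complete-link is within $k^{1.30}$ of $\ODM$ and single-link is within $O(k)$. Thus, replacing the maximum in complete-link by a softmax gives a method whose worst-case diameter is larger than that of single-link.

\medskip
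\noindent{\bf Low values of $k$.}
The gap between $\Exp$ and complete-link is present already for $k=2$. The first and last rows below are the bounds of \citet{DL24}; values are rounded.

\begin{center}
\begin{tabular}{lccccccc}
\toprule
$k$ & 2&3&4&5&6&7&8\\
\midrule
upper bound for the class, against $\OAV$ & 3&5.70&9&12.82&17.11&21.85&27\\
exact ratio $\RAV(k)$ & 3&5.40&9&12.27&16.20&21&27\\
exact ratio $\RDM(k)$ & 3&5&9&11&15&19&27\\
upper bound for complete-link, against $\ODM$ & 2&4&6&8.01&10.13&12.37&14.70\\
\bottomrule
\end{tabular}
\end{center}

\noindent{\bf Scope.}
We prove no new lower bound for complete-link, average-link or minimax linkage themselves. Our instances for $\Exp$ have high dimension, at least exponentially many points, and distances that are large compared with $1/\alpha$. These features are not needed to show that the exponent is tight for the class. Section~\ref{sec:plane} does so with $k^3$ points in the plane, using a simpler, purpose-built method and a favourable tie-breaking.

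\subsection{Related Work}

\noindent{\bf Complete-link and variants.}
\citet{DL05} proved an $\Omega(\log k)$ lower bound against $\ODM$. \citet{AGRSW24} raised it to $\Omega(k)$, proved the upper bound $O(k^{\log_2 3})$, and showed that the factor of minimax linkage is $\Theta(k)$. From their lower bound we borrow the idea of taking about $k$ parallel copies of one gadget, with optimal clusters that cut across the copies. \citet{DL24} proved the bounds $k^{\log_2 3}\OAV$ and $k^{1.30}\ODM$. Our upper bounds are their argument with the recurrence solved exactly; the lower bounds are the contribution of this paper. In normed spaces of fixed dimension, complete-link has a constant factor \citep{GR17}, which improves on \citet{ABKS14}.

\medskip
\noindent{\bf Single-link.}
Its factor for the diameter is $\Theta(k)$ against $\ODM$ \citep{DL05,AGRSW24} and $\Omega(k^2)$ against $\OAV$ \citep{DL24}.

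\medskip
\noindent{\bf Average-link.}
\citet{LB24} bound its maximum diameter by $\min\{k,1+4\ln n\}\,k^{\log_2 3}\OAV$ and give an $\Omega(k)$ lower bound against $\ODM$. The bound $k\cdot k^{\log_2 3}\OAV$ holds for the whole class (Proposition~\ref{prop:upper}), and we show that it is tight there. Their instances steer average-link by placing rapidly growing numbers of points at a few locations, a device that we also use.

\medskip
\noindent{\bf Exponential linkage.}
\citet{YKMM19} introduced this family so that the linkage function could be learned from labelled data. We are not aware of earlier lower bounds on its approximation factor.

\section{Preliminaries}\label{sec:prelim}

Algorithm~\ref{alg:link} shows the linkage method defined by a function $f$, stopped at $k$ clusters.

\begin{algorithm}[ht]
\caption{$\Link_f(\X,\dist,k)$}\label{alg:link}
\begin{algorithmic}[1]
\STATE $\C\gets\{\{a\}\mid a\in\X\}$
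\WHILE{$|\C|>k$}
\STATE choose distinct $A,B\in\C$ that minimize $f(A,B)$ and replace them by $A\cup B$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $\dist_{SL}(A,B):=\min\{\dist(a,b)\mid (a,b)\in A\times B\}$. Following \citet{DL24}, the function $f$ and a criterion $\cost$ \emph{align} if, for all disjoint clusters $A$ and $B$,
\begin{itemize}
\item[(i)] $\dist_{SL}(A,B)\le f(A,B)\le\diam(A\cup B)$;
\item[(ii)] $\cost(A)=0$ when $|A|=1$;
\item[(iii)] $\cost(A\cup B)\le\max\{\cost(A),\cost(B),f(A,B)\}$.
\end{itemize}
(The arXiv version of their paper prints a minimum in (iii), but its proof and its examples use the maximum.) The pair $f_\alpha,\cost_\alpha$ aligns. Indeed, $f_\alpha(A,B)$ is a weighted mean of distances between $A$ and $B$, and $\cost_\alpha(A\cup B)$ is a convex combination of $\cost_\alpha(A)$, $\cost_\alpha(B)$ and $f_\alpha(A,B)$.

Our bounds are expressed through the operation
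\[
x\oplus y:=x+y+\min\{x,y\},
\]
which is strictly increasing in each argument. Let $d=(d_1,\dots,d_k)$ be non-negative. A \emph{tree for $d$} is a rooted tree with leaves $1,\dots,k$ in which every internal node has two children. Leaf $i$ has value $\val(i):=d_i$. For a node $Z$ with children $Z_1$ and $Z_2$ we set
\[
\val(Z):=\val(Z_1)\oplus\val(Z_2),\qquad \gap(Z):=\min\{\val(Z_1),\val(Z_2)\}.
\]
Let $\Phi(d)$ be the largest value of the root of a tree for $d$. The function $\Phi$ is monotone and positively homogeneous, and $\Phi(d)\ge\sum_i d_i$. The next proposition is proved in Appendix~\ref{app:phi}.

\begin{proposition}\label{prop:phi}
For every $k\ge1$:
\begin{itemize}
\item[(a)] $\Phi(1,\dots,1)=\RDM(k)$;
\item[(b)] $\Phi(d)\le\RAV(k)\cdot\frac1k\sum_i d_i$, with equality for some $d\in\{1,3\}^k$;
\item[(c)] $\frac13k^{\log_2 3}\le\RDM(k)\le\RAV(k)\le k^{\log_2 3}$.
\end{itemize}
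\end{proposition}

We close the section with the upper bound that our instances will match. Its proof is the partition into families of \citet{DL24}.

\begin{proposition}\label{prop:upper}
Let $(T_1,\dots,T_k)$ be any $k$-clustering, let $d_i=\diam(T_i)$, and let $f$ satisfy (i). Then every cluster $C$ in the $k$-clustering of $\Link_f$ has $\diam(C)\le k\,\Phi(d)$. If $f$ and $\cost$ align, then also $\cost(C)\le\Phi(d)$.
\end{proposition}

\begin{proof}
We first show that $f(A,B)\le\Phi(d)$ whenever $A$ and $B$ are merged. We keep the current clusters partitioned into at most $k$ families, which carry pairwise disjoint non-empty index sets $I(F)\subseteq\{1,\dots,k\}$. A family is \emph{regular} if it has at least two clusters, and $\diam(F)$ is the diameter of the union of its clusters. Writing $d_I$ for the restriction of $d$ to $I$, the invariant is that $\diam(F)\le\Phi(d_{I(F)})$ for every regular $F$. Initially, the singletons of $T_i$ form a family with index set $\{i\}$.

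Suppose that $A\in F$ and $B\in F'$ are merged. Any two clusters of a regular family $F''$ were candidates for this merge, so (i) gives
\begin{equation}\label{eq:regular}
\dist_{SL}(A,B)\le f(A,B)\le\diam(F'').
\end{equation}
There are more than $k$ clusters, so a regular family exists and $f(A,B)\le\Phi(d)$. We restore the invariant as follows.
\begin{itemize}
\item If $F=F'$, we keep $A\cup B$ in $F$.
\item If $F\ne F'$ and one of them, say $F'$, is not regular, we replace $F'$ by $\{A\cup B\}$ and remove $A$ from $F$. We discard $F$ if it becomes empty.
\item If $F\ne F'$ and both are regular, we unite the families and their index sets. By \eqref{eq:regular}, applied to $F$ and to $F'$, the new diameter is at most $\diam(F)\oplus\diam(F')\le\Phi(d_{I(F)\cup I(F')})$.
\end{itemize}

The bound on $\cost$ now follows from (ii) and (iii). For the diameter, (i) and induction show that any two points of $C$ are joined by a sequence of points whose consecutive distances are at most $\Phi(d)$. Whenever the sequence is in some $T_i$, jump directly to its last point in $T_i$. What remains has at most one jump inside each $T_i$ and at most $k-1$ other hops. Thus, $\diam(C)\le\sum_i d_i+(k-1)\Phi(d)\le k\,\Phi(d)$.
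\end{proof}

\section{A first lower bound for the class}\label{sec:plane}

The geometry behind our instances is a Cantor set repeated in parallel rows. It is easiest to see for
\[
g(A,B):=\max\{\dist_{SL}(A,B),\diam(A),\diam(B)\}.
\]
Since $\diam(A\cup B)\le3g(A,B)$, this function aligns with $\diam/3$. So, the clusters of $\Link_g$ have diameter at most $3k^{\log_2 3}\OAV$.

\begin{theorem}\label{thm:plane}
Let $k=2^m\ge2$. There is a set of $k^3$ points in the Euclidean plane on which some execution of $\Link_g$ builds $k$ clusters, each of diameter at least $k^{\log_2 3}\ODM/\sqrt2$.
\end{theorem}

\begin{proof}
Let $M=k-1$, $S_0=\{0,\dots,M\}$ and $S_{j+1}=S_j\cup(S_j+2\cdot3^jM)$, so that $\diam(S_j)=3^jM$. Take $\X=S_m\times S_0$. It is the union of $k$ translates of $S_0\times S_0$, so $\ODM\le\sqrt2M$.

The execution has $2m$ rounds. Each round starts with clusters of a common diameter $D$ and merges them in pairs within their rows. In the first $m$ rounds, the clusters are runs of consecutive integers and paired runs are at distance $1$. In round $m+j+1$, the clusters are translates of $S_j$ and paired translates are at distance $3^jM=D$. In both cases, paired clusters have $g=\max\{1,D\}$, while any two clusters present during the round have $g\ge\max\{1,D\}$. Thus, all these merges are allowed. They end with the $k$ rows, each of diameter $3^mM$.
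\end{proof}

\section{An exact lower bound via exponential linkage}\label{sec:exp}

The function $g$ reports a near pair of points for two clusters that lie end to end, and a far pair for two clusters that lie side by side. The function $f_\alpha$ always favours far pairs, so it is not clear that it can do the same.

We use multiplicities to cancel this preference. Each cluster will have a heavy head and a tail whose mass decays at exactly the rate at which the exponential weight grows. Near and far pairs then have the same total weight. A tiny perturbation of the distances decides, separately for every two clusters, which pair prevails.

We first define plans, which are sequences of merges on the integer line. Then, we show that $\Exp$ can be forced to follow any valid plan (Lemma~\ref{lem:follow}). Finally, we build a valid plan that reaches length $\Phi(d)$ (Lemma~\ref{lem:comets}).

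\subsection{Plans}

A \emph{plan} has a finite set $V$ of \emph{sites}. Each site $x$ has a position $p(x)\in\mathbb Z$, and we write $|xy|:=|p(x)-p(y)|$. Different sites may have the same position.

The sites are partitioned into \emph{groups}, each with one distinguished site, its \emph{head}. The initial groups are \emph{dominoes}, that is, pairs $\{x,y\}$ with $|xy|=1$. The plan then performs steps $t=1,\dots,N$. In step $t$, a group with head $u_t$ \emph{absorbs} another group, with head $v_t$: the two are replaced by their union, whose head is $u_t$. The \emph{height} of the step is $h_t:=|u_tv_t|$. The groups that remain after step $N$ are \emph{final}.

Let $G$ be the forest on $V$ whose edges are the dominoes and the pairs $u_tv_t$, where an edge $xy$ has length $|xy|$. Let $L(x,y)$ be the length of the path from $x$ to $y$ in $G$, or $\infty$ if there is none. Note that $L(x,y)\ge|xy|$. A site that is not a head never becomes one, so:
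\begin{itemize}
\item[($\star$)] At any moment, each group induces a subtree of $G$. Every edge that leaves the group is incident to its head and belongs to a step not yet performed.
\end{itemize}

Let $A$ and $B$ be two groups present at the same moment, with heads $u$ and $v$. By the triangle inequality, every $(x,y)\in A\times B$ satisfies
\begin{equation}\label{eq:straight}
|xy|\le L(x,u)+|uv|+L(v,y).
\end{equation}
We call $(x,y)$ a \emph{straight pair}, of length $|xy|$, if equality holds. This means that the walk from $x$ to $u$ in $A$, across to $v$, and on to $y$ in $B$ never changes direction. The pair $(u,v)$ is straight, and every other straight pair is strictly longer. A plan is \emph{valid} if
\begin{itemize}
\item[(P1)] $1\le h_1\le h_2\le\dots\le h_N$;
\item[(P2)] right before each step $t$, every two groups have a straight pair of length at least $h_t$.
\end{itemize}

\subsection{From plans to instances}

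Fix a valid plan and $\alpha>0$. For sites $x,y$ in different dominoes, define the \emph{rank}
\[
r(x,y):=\begin{cases}
t&\text{if $xy$ is the edge of step $t$,}\\
0&\text{if $xy$ is not an edge and } L(x,y)=|xy|,\\
N+1+|xy|&\text{if } L(x,y)>|xy|.
\end{cases}
\]
Let $\eta>0$ satisfy $\eta\,(N+1+\max_{x,y}|xy|)\le1/2$, and set
\[
\delta(x,y):=\begin{cases}
1&\text{if } x=y,\\
4&\text{if $\{x,y\}$ is a domino,}\\
|xy|+5+\eta\,r(x,y)&\text{otherwise.}
\end{cases}
\]
In all cases,
\begin{equation}\label{eq:close}
|xy|\le\delta(x,y)\le|xy|+6 .
\end{equation}
Define $w(x):=-L(x,z)$, where $z$ is the head of the final group that contains $x$, and let $W:=\max_x|w(x)|$.

For a parameter $\beta>0$, put $s:=\beta/\alpha$. The instance $\X_\beta$ has
\[
m_x:=\lceil e^{\beta(W+w(x))}\rceil
\]
points over each site $x$. Two distinct points over sites $x$ and $y$ are at distance $s\,\delta(x,y)$. For $A\subseteq V$, we write $\widehat A$ for the set of points over the sites of $A$.

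\begin{proposition}\label{prop:euclid}
If $\eta$ is small enough, then $\X_\beta$ embeds isometrically in a Euclidean space for every $\beta$.
\end{proposition}

\begin{proof}
For two distinct points over sites $x$ and $y$, write
\[
\delta(x,y)^2=|xy|^2+10\,|xy|+20\cdot\mathbf 1[x,y\text{ lie in different dominoes}]+q(x,y)+1 .
\]
Then $q(x,x)=0$, and for $x\ne y$ we have $q(x,y)\to4$ as $\eta\to0$. It is enough to realize each of the five terms as a squared Euclidean distance and to concatenate the coordinates.

The first term is realized by $p(x)$. The second is realized by a multiple of the unary encoding of $p(x)-\min p$. The third and the fifth are realized by orthogonal vectors, one per domino and one per point. For $\eta=0$, the fourth is realized by a regular simplex with vertex set $V$. The Gram matrix of this simplex, based at one vertex, is positive definite. It remains so when the squared edge lengths change slightly, so $q$ is realized for all small $\eta$. Finally, $q$ does not depend on $\beta$.
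\end{proof}

We fix such an $\eta$ and let $\beta\to\infty$. Define
\[
\score(x,y):=w(x)+w(y)+\delta(x,y).
\]
In $f_\alpha$, the pairs of points over two distinct sites $x$ and $y$ have total weight
\begin{equation}\label{eq:weight}
m_xm_y\,e^{\beta\delta(x,y)}=(1+o(1))\,e^{2\beta W}e^{\beta\,\score(x,y)} .
\end{equation}
For two groups $A$ and $B$, call a pair in $A\times B$ \emph{dominant} if it has the largest score in $A\times B$. By \eqref{eq:weight},
\begin{equation}\label{eq:limit}
f_\alpha(\widehat A,\widehat B)/s\ \longrightarrow\ \text{the mean of $\delta$ over the dominant pairs of $A\times B$.}
\end{equation}

\begin{proposition}\label{prop:dominant}
For two groups present at the same moment, the dominant pairs are the straight pairs of largest rank.
\end{proposition}

\begin{proof}
Let the groups be $A$ and $B$, with heads $u$ and $v$, and let $(x,y)\in A\times B$. By ($\star$), $w(x)=w(u)-L(x,u)$ and $w(y)=w(v)-L(v,y)$. Hence,
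\begin{equation}\label{eq:score}
\score(x,y)=\big(w(u)+w(v)+|uv|+5\big)-\big(L(x,u)+|uv|+L(v,y)-|xy|\big)+\eta\,r(x,y).
\end{equation}
The first bracket does not depend on $(x,y)$. The second is a non-negative integer, and it is zero exactly for the straight pairs. The last term lies in $[0,1/2]$.
\end{proof}

\begin{lemma}\label{lem:follow}
For all large $\beta$, every execution of $\Exp$ on $\X_\beta$ first forms the sites, then forms the dominoes, and then performs the steps of the plan in order.
\end{lemma}

\begin{proof}
Two clusters over the same site have $f_\alpha=s$, and two clusters over different sites have $f_\alpha\ge4s$. So, the sites are formed first. Next, the two sites of a domino have $f_\alpha=4s$, and two clusters over different dominoes have $f_\alpha\ge5s$. So, the dominoes are formed.

Now consider two groups $A$ and $B$, with heads $u$ and $v$, right before step $t$. We show that the limit in \eqref{eq:limit} is $h_t+5+\eta t$ if step $t$ merges $A$ and $B$, and that it is at least $h_t+5+\eta(t+1)$ otherwise. There are finitely many steps and pairs of groups, so this proves the lemma.

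\medskip
\noindent{\bf Case 1.} Step $t$ merges $A$ and $B$.

Here $r(u,v)=t\ge1$. Any other straight pair $(x,y)$ has $L(x,y)=L(x,u)+|uv|+L(v,y)=|xy|$ and, by ($\star$), is not an edge. So, its rank is $0$. Hence, $(u,v)$ is the only dominant pair, and $\delta(u,v)=h_t+5+\eta t$.

\medskip
\noindent{\bf Case 2.} Step $t$ does not merge $A$ and $B$.

Let $(x,y)$ be a dominant pair. If $|xy|>h_t$, then $\delta(x,y)\ge h_t+6$, which is enough. Assume that $|xy|\le h_t$. Since $(x,y)$ is straight, $|uv|\le|xy|\le h_t$.

\smallskip
\noindent{\bf Subcase 2.1.} $uv$ is an edge of $G$.
It belongs to a step $t'>t$, so $|uv|\ge h_t$ by (P1). Hence, $|xy|=|uv|=h_t$, which forces $(x,y)=(u,v)$. Thus, $\delta(x,y)=h_t+5+\eta t'$.

\smallskip
\noindent{\bf Subcase 2.2.} $uv$ is not an edge of $G$.
If there is a path from $u$ to $v$, then it has at least two edges, each of length at least $1$. One of them leaves $A$ and so, by ($\star$) and (P1), has length at least $h_t$. Therefore, whether or not a path exists, $L(u,v)>h_t\ge|uv|$. By ($\star$) and \eqref{eq:straight}, every $(x',y')\in A\times B$ satisfies
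\[
L(x',y')=L(x',u)+L(u,v)+L(v,y')>|x'y'|,
\]
so its rank is $N+1+|x'y'|$. The dominant pairs are thus the longest straight pairs, and (P2) gives $|xy|\ge h_t$. We conclude that $\delta(x,y)\ge h_t+5+\eta(N+1)$.
\end{proof}

The next proposition bounds the cost of one further merge.

\begin{proposition}\label{prop:cost}
Let $A$ and $B$ be final groups whose heads have the same position, and suppose that they have a straight pair of length $H$. Then $\cost_\alpha(\widehat A\cup\widehat B)\ge sH$ for all large $\beta$.
\end{proposition}

\begin{proof}
The heads $u$ and $v$ satisfy $w(u)=w(v)=|uv|=0$. Since $A$ and $B$ are different trees of $G$, every $(x,y)\in A\times B$ has rank $N+1+|xy|$. So, the dominant pairs of $A\times B$ are the longest straight ones. They have $\delta\ge H+5$ and, by \eqref{eq:score}, score at least $5+\eta(N+1)$.

Now let $x,y\in A$; the case of $B$ is symmetric. We have $w(x)+w(y)\le-L(x,y)$. If $x=y$ or $\{x,y\}$ is a domino, the score is at most $4$. Otherwise, there are two possibilities. If $L(x,y)=|xy|$, the rank is at most $N$ and the score is at most $5+\eta N$. If $L(x,y)\ge|xy|+1$, the score is at most $4.5$.

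The expression in \eqref{eq:weight} also bounds from above the total weight of the pairs over a single site. Hence, the dominant pairs of $A\times B$ carry a $1-o(1)$ fraction of the weight in $\cost_\alpha(\widehat A\cup\widehat B)$, and this cost is at least $(1-o(1))\,s(H+5)$.
\end{proof}

\subsection{A plan of length $\Phi(d)$}

Fix positive integers $d_1,\dots,d_k$. To satisfy (P1), we need an optimal tree that is not too unbalanced.

\begin{proposition}\label{prop:tree}
There is a tree for $d$, with root value $\Phi(d)$, in which every grandchild of every node $Z$ has value at most $\gap(Z)$.
\end{proposition}

\begin{proof}
Among the trees with root value $\Phi(d)$, take one that minimizes the sum of the values of all nodes. Suppose that the property fails at $Z$. Then $Z$ has a child $Z_1$ whose children have values $x\ge y$ with $x>\gap(Z)$. Let $z$ be the value of the other child of $Z$. Since $\val(Z_1)>x$, we have $z=\gap(Z)<x$ and $\val(Z)=x+2y+2z$.

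Exchange the subtrees of values $x$ and $z$. As $x\ge\max\{y,z\}$, the new value of $Z$ is
\[
x\oplus(y\oplus z)=\min\{x+2(y\oplus z),\ 2x+(y\oplus z)\}\ge x+2y+2z .
\]
Strict inequality would increase the value of the root, so equality holds. Then the only value that changes is that of $Z_1$, which drops from $x\oplus y$ to $z\oplus y$. This contradicts the choice of the tree.
\end{proof}

Fix such a tree. We assign to each node $Z$ an interval of length $\val(Z)$. The root gets $[0,\Phi(d)]$. If $Z$ gets $[a,b]$, then one child gets a subinterval that starts at $a$ and the other gets a subinterval that ends at $b$. These two subintervals are at distance $\gap(Z)\ge1$. We identify nodes with their intervals. Any two of them are nested or disjoint.

Let $e$ be an endpoint of $Z$. A \emph{comet for $(Z,e)$} is a group whose head $u$ is at position $e$ and which contains a site $x$, its \emph{tail}, at the other endpoint of $Z$, with $L(u,x)=\val(Z)$. Algorithm~\ref{alg:comet} builds one. Every call creates its own new sites.

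\begin{algorithm}[ht]
\caption{\textsc{Comet}$(Z,e)$}\label{alg:comet}
\begin{algorithmic}[1]
\IF{$Z$ is a leaf}
\STATE let $e=e_0,e_1,\dots,e_\ell$ be the integers of $Z$, in order of distance from $e$
\STATE for $j=0,\dots,\ell-1$, create a domino with its head at $e_j$ and its other site at $e_{j+1}$
\STATE for $j=\ell-2$ down to $0$, domino $j$ absorbs the group that contains domino $j+1$
\ELSE
\STATE let $Z_1$ be the child of $Z$ that contains $e$, and let $Z_2$ be the other child
\STATE let $e'$ be the other endpoint of $Z_1$, and let $e''$ be the endpoint of $Z_2$ nearest to $Z_1$
\STATE $P\gets\textsc{Comet}(Z_1,e)$;\quad $Q\gets\textsc{Comet}(Z_1,e')$;\quad $R\gets\textsc{Comet}(Z_2,e'')$
\STATE $Q$ absorbs $R$ \hfill (height $\gap(Z)$)
\STATE $P$ absorbs $Q\cup R$ \hfill (height $\val(Z_1)$)
\ENDIF
\STATE return the resulting group
\end{algorithmic}
\end{algorithm}

For a leaf, all steps have height $1$, and the other site of the last domino is a tail. For an internal node, the tail of $R$ is a tail of the result, because its path to the head of $P$ has length $\val(Z_2)+\gap(Z)+\val(Z_1)=\val(Z)$. Every site created lies in a leaf below $Z$, and every such leaf contains a site.

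\begin{lemma}\label{lem:comets}
For every $c\ge1$ there is a valid plan whose final groups are $c$ comets for $([0,\Phi(d)],0)$ and whose heights are at most $\Phi(d)$. Every site lies in a leaf, and every leaf contains a site.
\end{lemma}

\begin{proof}
Run $\textsc{Comet}([0,\Phi(d)],0)$ $c$ times. Sort all the steps by height, keeping the original order among steps of equal height.

We first check that each step still comes after the steps that build its two groups. We claim that all heights in a call on an internal node $Z$ are at most $\val(Z_1)$. By induction, the steps that build $P$, $Q$ and $R$ have height $1$ or height at most the value of a grandchild of $Z$. By Proposition~\ref{prop:tree}, these heights are at most $\gap(Z)$. The last two steps have heights $\gap(Z)\le\val(Z_1)$, which proves the claim. It also shows that no step is lower than a step on which it depends. So, the sorted sequence is a plan, its heights are at most $\Phi(d)$, and it satisfies (P1).

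For (P2), consider two groups $A$ and $B$, with heads $u$ and $v$, right before a step of height $h$. If $|uv|\ge h$, the pair $(u,v)$ will do. Assume that $|uv|<h$.

\medskip
\noindent{\bf Case 1.} $h=1$.
Then $|uv|=0$. If $\{u,x\}$ is the domino of $u$, then $(x,v)$ is a straight pair of length $1$.

\medskip
\noindent{\bf Case 2.} $h>1$.
All comets for leaves are complete. So, each group is either a comet returned by a call on some node $Y$, or a group $Q\cup R$ from Algorithm~\ref{alg:comet}, for which we put $Y=Z_1$. In both situations, the head of the group is at an endpoint of $Y$ and the group contains a tail at the other endpoint of $Y$. Moreover, $\val(Y)\ge h$. This is clear if $Y$ is the root. Otherwise, the next step that involves the group has height at most $\val(Y)$, and it has not yet been performed.

Let $x\in A$ and $y\in B$ be these tails, so that $L(x,u)=|xu|\ge h$ and $L(v,y)=|vy|\ge h$. Assume w.l.o.g.\ that $p(u)\le p(v)$. If $p(u)=p(v)$ or $p(x)<p(u)$, then $(x,v)$ is a straight pair of length at least $h$. If $p(y)>p(v)$, then so is $(u,y)$. In the remaining situation, $|uv|<h$ implies
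\[
p(y)<p(u)<p(v)<p(x).
\]
Then the nodes $[p(y),p(v)]$ and $[p(u),p(x)]$ are neither nested nor disjoint, which is impossible.
\end{proof}

We can now match the bound of Proposition~\ref{prop:upper} on $\cost$ for every profile of target diameters.

\begin{lemma}\label{lem:profile}
Let $\alpha>0$ and let $d_1,\dots,d_k$ be positive integers. There are a Euclidean instance, a number $s>0$ and a $k$-clustering $(T_1,\dots,T_k)$ with $\diam(T_i)\le s(d_i+6)$ for all $i$, such that in every execution the $k$-clustering of $\Exp$ has a cluster $C$ with $\cost_\alpha(C)\ge s\,\Phi(d)$.
\end{lemma}

\begin{proof}
Take the plan of Lemma~\ref{lem:comets} with $c=k+1$, and its instance $\X_\beta$ for large $\beta$. Let $T_i$ consist of the points whose sites lie in leaf $i$. By \eqref{eq:close}, $\diam(T_i)\le s(d_i+6)$.

By Lemma~\ref{lem:follow}, $\Exp$ builds the $k+1$ comets, and it must then merge two of them. Their heads are both at position $0$. The tail of one and the head of the other form a straight pair of length $\Phi(d)$. So, Proposition~\ref{prop:cost} applies, whichever two comets are merged.
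\end{proof}

This yields the main result of the paper.

\begin{theorem}\label{thm:main}
Let $k\ge1$. If $f$ and $\cost$ align, then the $k$-clustering $\C$ built by $\Link_f$ satisfies
\[
\max_{C\in\C}\cost(C)\le\RDM(k)\,\ODM\qquad\text{and}\qquad\max_{C\in\C}\cost(C)\le\RAV(k)\,\OAV .
\]
For every $\alpha>0$, neither $\RDM(k)$ nor $\RAV(k)$ can be replaced by a smaller number when $f=f_\alpha$ and $\cost=\cost_\alpha$. This holds for Euclidean instances and for every tie-breaking rule.
\end{theorem}

\begin{proof}
For the upper bounds, apply Proposition~\ref{prop:upper} to an optimal clustering for each benchmark. Proposition~\ref{prop:phi} gives $\Phi(d)\le\RDM(k)\max_i d_i$ and $\Phi(d)\le\RAV(k)\cdot\frac1k\sum_i d_i$.

For the lower bounds, apply Lemma~\ref{lem:profile} to $Md$, where $M$ is a large integer. The ratios against $\ODM$ and $\OAV$ are at least
\[
\frac{M\,\Phi(d)}{M\max_i d_i+6}\qquad\text{and}\qquad\frac{M\,\Phi(d)}{\frac Mk\sum_i d_i+6},
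\]
respectively. As $M\to\infty$, the first tends to $\RDM(k)$ for $d=(1,\dots,1)$. The second tends to $\RAV(k)$ for the vector $d$ of Proposition~\ref{prop:phi}(b).
\end{proof}

\section{The diameter of exponential linkage}\label{sec:diam}

For the diameter, Proposition~\ref{prop:upper} loses an extra factor of $k$. We show that this loss is necessary. Half of the target clusters drive the merge heights up to order $k^{\log_2 3}$, and the other half are then chained together at that height.

\begin{theorem}\label{thm:diam}
If $f$ satisfies (i), then every cluster in the $k$-clustering of $\Link_f$ has diameter at most $k^{\log_2 6}\OAV$. For every $\alpha>0$ and $k\ge3$, there is a Euclidean instance on which, in every execution, the $k$-clustering of $\Exp$ has a cluster of diameter at least
\[
\tfrac17\,(\lceil k/2\rceil-1)\,\RDM(\lfloor k/2\rfloor)\,\ODM=\Omega(k^{\log_2 6})\,\ODM .
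\]
\end{theorem}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:phi} and~\ref{prop:upper}, since $1+\log_2 3=\log_2 6$.

For the lower bound, let $k_1=\lfloor k/2\rfloor$, $k_2=\lceil k/2\rceil$ and $H=\RDM(k_1)$. Take the plan of Lemma~\ref{lem:comets} for the vector of $k_1$ ones, with $c=k-1$. Add $k_2$ new dominoes, the $j$th of which has its head at $-jH$ and its other site at $-jH-1$. Then append $k_2-1$ steps of height $H$: for $j=k_2-1$ down to $1$, new domino $j$ absorbs the group that contains new domino $j+1$.

The extended plan satisfies (P1), because the earlier heights are at most $H$. It also satisfies (P2). Indeed, the head of a new group is always at distance at least $H$ from every other head, and during the appended steps any two comets have a straight pair of length $H$.

This plan has exactly $k$ final groups. By Lemma~\ref{lem:follow}, they form the $k$-clustering of $\Exp$ on $\X_\beta$ for large $\beta$. By \eqref{eq:close}, the cluster made of the new dominoes has diameter at least $s(k_2-1)H$. On the other hand, the $k_1$ leaves and the $k_2$ new dominoes define a $k$-clustering with maximum diameter at most $7s$. Proposition~\ref{prop:phi}(c) gives the order of growth.
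\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:phi}}\label{app:phi}

The sequence $\RDM$ is classical, and \citet{Har77} showed that $\liminf\RDM(k)/k^{\log_2 3}=0.8125\ldots$. Maximum recurrences like the one in part (a) are also well studied \citep{HT03}. We include a proof for completeness.

\medskip
\noindent{\bf Part (a).}
Write $D=\RDM$, and note that \eqref{eq:rec} holds for all $k\ge0$. It gives
\[
D(2j+1)-D(2j)=D(j+1)-D(j),\qquad D(2j+2)-D(2j+1)=2\,\big(D(j+1)-D(j)\big),
\]
so $D$ is increasing. By induction on $k$, for $k\ge2$ the value $\Phi(1,\dots,1)$ is the maximum of $2D(a)+D(b)$ over $1\le a\le b$ with $a+b=k$. The choice $a=\lfloor k/2\rfloor$ gives $D(k)$. So, it remains to prove that
\[
2D(a)+D(b)\le D(a+b)\qquad\text{for } 0\le a\le b .
\]

We use induction on $a+b$. The cases $a=0$ and $a=b$ are equalities. Otherwise, let $a_0=\lfloor a/2\rfloor$, $a_1=\lceil a/2\rceil$, $b_0=\lfloor b/2\rfloor$ and $b_1=\lceil b/2\rceil$. Then $a_0\le a_1\le b_0\le b_1$ and $a_1+b_1<a+b$. Put $E_{ij}:=2D(a_i)+D(b_j)$, so that $E_{ij}\le D(a_i+b_j)$ by induction. By \eqref{eq:rec},
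\[
2D(a)+D(b)=2E_{00}+E_{11}=E_{00}+E_{01}+E_{10}.
\]
If $a$ and $b$ are not both odd, the middle expression is at most $2D(a_0+b_0)+D(a_1+b_1)=D(a+b)$. If both are odd, let $j=(a+b)/2$. Then the last expression is at most $D(j-1)+2D(j)\le3D(j)=D(a+b)$.

\medskip
\noindent{\bf Part (b).}
For real $x\in[2^m,2^{m+1}]$, where $m\ge0$ is an integer, let $\sigma(x):=(2^{m+2}-x)/3^{m+1}$. This is the piecewise linear interpolation, at the powers of two, of the convex decreasing function $x^{1-\log_2 3}$. Thus, $\sigma$ is convex and decreasing. Moreover, $\sigma(2x)=\frac23\sigma(x)$ and $\RAV(k)=k/\sigma(k)$.

We show by induction on $k$ that the root $Z$ of any tree for $d$ satisfies $\sum_i d_i\ge\sigma(k)\val(Z)$. This is clear for $k=1$. For $k\ge2$, let the children of $Z$ have values $x\ge y$, with $a$ and $b$ leaves below them, respectively. Then
\begin{align*}
\sum_i d_i\ \ge\ \sigma(a)\,x+\sigma(b)\,y
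&=\sigma(a)(x-y)+\big(\sigma(a)+\sigma(b)\big)\,y\\
&\ge\sigma(k)(x-y)+2\sigma(k/2)\,y\\
&=\sigma(k)(x+2y)=\sigma(k)\val(Z).
\end{align*}

For equality, write $k=2^m+j$ with $0\le j<2^m$. Take the complete binary tree with $2^m$ leaves of value $3$, and give $j$ of these leaves two children of value $1$. The resulting tree has $k$ leaves, whose values sum to $3\cdot2^m-j=2^{m+2}-k$, and its root has value $3^{m+1}$.

\medskip
\noindent{\bf Part (c).}
With $m=\lfloor\log_2k\rfloor$, we have $\RDM(k)\ge\RDM(2^m)=3^m\ge\frac13k^{\log_2 3}$. Parts (a) and (b) give $\RDM(k)\le\RAV(k)$. Finally, the linear interpolation of a convex function lies above it, so $\sigma(k)\ge k^{1-\log_2 3}$ and $\RAV(k)\le k^{\log_2 3}$. \qed

\end{document}
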